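\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\operatorname{risk}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tail}{\overline{\Phi}}

\title{\bf A Computational Law of the Iterated Logarithm\\ for Fair Ranking with Noisy Protected Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair ranking with noisy protected attributes asks for a ranking of maximum utility that, with probability at least $1-\delta$, respects a quota for every group in every prefix. Mehrotra and Vishnoi posed this problem and gave an algorithm whose fairness guarantee is close to optimal for the worst noise distribution. We ask how close an efficient algorithm can come to the best ranking \emph{for the given instance}, and we find a sharp threshold. For any fixed number of possibly overlapping groups and any constants $r,\eta>0$, we give a polynomial-time algorithm that relaxes the quotas at position $k$ by $r\sqrt{k\log\log k}$ and the failure probability by $\eta$. It loses no utility under discounted cumulative gain, and at most an $\eta$ fraction for arbitrary nonnegative utilities. Conversely, unless $\mathrm{FPT}=\mathrm{W}[2]$, no polynomial-time algorithm achieves a relaxation $o(\sqrt{k\log\log k})$, even if it ignores utility and may raise the failure probability from $0.01$ to $0.99$. The barrier is only slightly superpolynomial: when membership probabilities are bounded away from $0$ and $1$, as they are in our hard instances, the relaxation of the quotas can be removed entirely with a running-time exponent of $\poly(\log\log n)$.
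\end{abstract}

\section{Introduction}

A standard way to make a ranking fair is to cap, for each $k$, the number of items from each protected group among the first $k$ results \cite{CSV18,GAK19}. In many applications the groups are not observed. They are inferred from names or images, or reported through a randomized privacy mechanism. Treating such labels as correct can defeat the purpose of the intervention \cite{GDW21}.

Mehrotra and Vishnoi \cite{MV22} formulated the resulting optimization problem. Group memberships are random, independent across items, and have known distributions. One seeks a ranking of length $n$ with maximum utility that obeys all the quotas simultaneously with probability at least $1-\delta$. They showed that this problem is NP-hard and that its continuous relaxation is non-convex. They then replaced it by a program that constrains only the expected group counts. For equal representation of $p=O(1)$ groups, their algorithm allows an excess of $O(d\sqrt{k}\log(n/\delta))$ items at position $k$, where $d>2$ is a parameter. For utilities in $[0,1]$, it loses a $1/d$ fraction of the utility and an additive $\widetilde O(\sqrt{dn})$. They also proved that an excess of order $\sqrt k$ is unavoidable for some distributions.

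These results describe the worst distribution up to logarithmic factors. They do not solve the optimization problem for the quotas and distribution that a designer actually has. A margin of $\sqrt k\log(n/\delta)$ exceeds all likely fluctuations of the counts, which is why expectations suffice in their analysis. If the designer's quotas are on the scale of the fluctuations, then the algorithm must also decide which groups bear the uncertainty and where in the list they bear it. This leads to the question we study. \emph{If some ranking meets the given quotas with probability $1-\delta$, by how much must a polynomial-time algorithm relax them to find an equally good one?}

\paragraph{Our Contributions.}
We show that the threshold is $\sqrt{k\log\log k}$.

First, every positive constant multiple of $\sqrt{k\log\log k}$ suffices (Theorem~\ref{thm:ub}). This holds for arbitrary quotas, arbitrary membership probabilities, and any fixed number of overlapping groups. The failure probability increases by an arbitrarily small $\eta$. The utility is at least the optimum for Monge utilities, which include discounted cumulative gain (DCG), and at least $1-\eta$ times the optimum in general.

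Second, no relaxation of smaller order suffices unless $\mathrm{FPT}=\mathrm W[2]$ (Theorem~\ref{thm:lb}). In particular, the problem has no polynomial-time approximation scheme that keeps the quotas intact. This obstruction is computational. In the hard instances a ranking meets the original quotas with probability $0.99$, and the difficulty is to find any ranking that meets the relaxed quotas with probability above $0.01$.

Third, we derive two further guarantees when the membership probabilities are bounded away from $0$ and $1$. The quotas can be kept intact with a running-time exponent that is polynomial in $\log\log n$ (Theorem~\ref{thm:exact}). For equal or proportional representation with a regularly growing tolerance, there is a polynomial-time scheme that enlarges the tolerance by a factor of only $1+\eta$ (Corollary~\ref{cor:ptas}).

\section{Related Work}

\paragraph{Fair Ranking.}
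Celis, Straszak, and Vishnoi \cite{CSV18} study prefix quotas for known groups. For Monge utilities they solve the problem exactly in polynomial time when the groups are disjoint or constant in number. Hence the hardness in Theorem~\ref{thm:lb} is caused by the noise. The closest work to ours is \cite{MV22}, whose Problem~3.5 is the problem considered here. It extends work of Mehrotra and Celis \cite{MC21} on selecting an unordered set. Both papers optimize under constraints on expected counts.

\paragraph{Chance-Constrained Combinatorial Optimization.}
Chance-constrained knapsack has been studied extensively \cite{KRT00,GI99,LY13}. For Bernoulli sizes, De \cite{De18} gives a polynomial-time scheme that keeps the capacity, loses no profit, and adds $\eta$ to the overflow probability. Theorem~\ref{thm:lb} rules out the analogous result for rankings, and Theorem~\ref{thm:exact} recovers it in slightly superpolynomial time. From this literature we take the idea of discretizing the distributions and enumerating a short signature of the optimum. The concavity of a standard deviation as a function of a fractional solution is a known source of difficulty \cite{NKBM06}, and our reduction exploits it.

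\paragraph{Rounding Assignments.}
Arora, Frieze, and Kaplan \cite{AFK02} and Chekuri, Vondr\'ak, and Zenklusen \cite{CVZ11} round fractional matchings by cutting alternating cycles. They obtain Chernoff-type errors and may leave vertices unmatched. Newman, R\"oglin, and Seif \cite{NRS18} round a doubly stochastic matrix while controlling the prefix sums of one statistic. Our rounding lemma combines cycle cutting with the Beck--Fiala argument \cite{BF81}, bit-by-bit rounding \cite{LSV86}, and the dyadic decomposition of rectangles \cite{Beck81}. We add a repair step that completes the ranking and removes the utility loss in the Monge case.

\paragraph{Hardness Assumption.}
We reduce from Dominating Set, which is $\mathrm W[2]$-complete when parameterized by the solution size $\kappa$ \cite{DF95}. The assumption $\mathrm{FPT}\ne\mathrm W[2]$ says that this problem has no $f(\kappa)N^{O(1)}$-time algorithm on $N$-vertex graphs for any computable $f$. It is implied by $\mathrm{FPT}\ne\mathrm W[1]$. We do not use the Exponential Time Hypothesis. Its recent refutation (see \cite{MIT26}) is not known to falsify either assumption \cite{KPSXZ26}.

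\section{Model of Fair Ranking with Noisy Attributes}

\paragraph{Ranking Problem.}
There are $m$ items and $n\le m$ positions. A \emph{fractional ranking} is a nonnegative $m\times n$ matrix $X$ with column sums $1$ and row sums at most $1$. A \emph{ranking} is an integral fractional ranking. Given a nonnegative matrix $W$, the utility of $X$ is $\ip{X,W}=\sum_{i,j}X_{ij}W_{ij}$. We call $W$ \emph{Monge} if, for each $i<m$, the difference $W_{ij}-W_{i+1,j}$ is nonnegative and nonincreasing in $j$. After sorting the items, this includes $W_{ij}=w_iv_j$ for all $w\ge0$ and nonincreasing $v\ge0$, and in particular DCG.

\begin{definition}[\textbf{Noise Model \cite{MV22}}]
Item $i$ has a random vector $Z_i\in\{0,1\}^p$ recording its membership in $p\ge2$ groups. The vectors $Z_1,\dots,Z_m$ are independent and their distributions are given. We write $P_{i\ell}=\Pr[Z_{i\ell}=1]$.
\end{definition}

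\noindent When the groups partition the items, $P$ determines these distributions. For overlapping groups the input lists the $2^p$ probabilities of each $Z_i$, since marginals do not determine the failure probability of a ranking. All input numbers are rational, and $|\mathcal I|$ denotes the length of the input. Define
\[
S_{k\ell}(R)=\sum_{i}\sum_{j\le k}R_{ij}Z_{i\ell}
\qquad\text{and}\qquad
\mu_{k\ell}(X)=\sum_i\sum_{j\le k}X_{ij}P_{i\ell}.
\]

\begin{definition}[\textbf{Risk}]
A ranking $R$ \emph{meets} an $n\times p$ quota matrix $Q$ if $S_{k\ell}(R)\le Q_{k\ell}$ for all $k$ and $\ell$. The probability that $R$ does not meet $Q$ is denoted by $\risk(R,Q)$.
\end{definition}

\noindent Given target bounds $U$ and tolerances $\eps_1,\dots,\eps_n\ge 0$, the \emph{$(\eps,\delta)$-constraint} of \cite{MV22} is the condition $\risk(R,Q)\le\delta$ for $Q_{k\ell}=U_{k\ell}(1+\eps_k)$.

\begin{problem}[\textbf{Ranking Problem with Noisy Attributes \cite{MV22}}]\label{prob:main}
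Maximize $\ip{R,W}$ over the rankings $R$ with $\risk(R,Q)\le\delta$. If such a ranking exists, we call the instance feasible and write $\OPT$ for the maximum.
\end{problem}

\subsection{Challenges in Solving Problem~\ref{prob:main}}

For fixed $p$, the risk of a given ranking can be computed exactly in polynomial time, by dynamic programming over the at most $(n+1)^p$ vectors of counts. The difficulty lies in the search. A group whose count has variance $v$ needs a margin proportional to $\sqrt v$. Since the square root is concave, it can be much safer to concentrate uncertainty in one group or in another than to divide it between the two. A ranking can therefore face a discrete choice at each of its $\log n$ scales of position.

A margin of $x$ standard deviations is exceeded with probability about $e^{-x^2/2}$. Over $\log n$ scales, failure thus changes from unlikely to almost certain at $x\approx\sqrt{2\ln\ln n}$. This is the mechanism behind the classical law of the iterated logarithm (see \cite{Petrov95}). If the quotas may be relaxed by a constant fraction of this margin, then a constant number of bits per scale describes a ranking well enough, and the descriptions can be enumerated. If the fraction tends to zero, then each scale can hold an unbounded number of discrete choices, enough to name a dominating set.

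\section{Theoretical Results}

To keep the quotas rational, we measure relaxations in units of
\[
\lambda_k=\big\lceil\sqrt{kL_k}\,\big\rceil,\qquad\text{where}\quad L_k=\lceil\log_2\log_2(4k)\rceil .
\]
Thus $\lambda_k=\Theta(\sqrt{k\log\log k})$. For $r>0$, let $Q^r_{k\ell}=Q_{k\ell}$ if $k\le r^{-2}$, and $Q^r_{k\ell}=Q_{k\ell}+r\lambda_k$ otherwise.

\begin{theorem}\label{thm:ub}
Fix $p$. There is a deterministic algorithm that, given a feasible instance of Problem~\ref{prob:main} and $r,\eta\in(0,\frac12]$, runs in time $|\mathcal I|^{\poly(1/r,1/\eta)}$ and outputs a ranking $R$ with
\[
\risk(R,Q^r)\le\delta+\eta\qquad\text{and}\qquad\ip{R,W}\ge(1-\eta)\OPT .
\]
If $W$ is Monge, then $\ip{R,W}\ge\OPT$.
\end{theorem}

\noindent The relaxation at position $k$ does not depend on $n$ or $\delta$, and there is no additive loss in utility. The proof appears in Section~\ref{sec:ub}.

\paragraph{Lower Bound on the Relaxation.}
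For a function $g\ge0$, write $Q+g$ for the quotas $Q_{k\ell}+g(k)$. As is usual in parameterized complexity, we read $g(k)=o(\lambda_k)$ effectively: given a rational $\omega>0$, one can compute a $k_0$ such that $g(k)\le\omega\lambda_k$ for all $k\ge k_0$.

\begin{theorem}\label{thm:lb}
Let $g(k)=o(\lambda_k)$. Unless $\mathrm{FPT}=\mathrm W[2]$, no polynomial-time algorithm distinguishes between the following cases:
\begin{itemize}
\item some ranking $R$ has $\risk(R,Q)\le0.01$;
\item every ranking $R$ has $\risk(R,Q+g)>0.99$.
\end{itemize}
This holds even when $m=n$, ten groups partition the items, and every $P_{i\ell}$ lies in $[\frac1{25},\frac15]$.
\end{theorem}

\noindent Since risk can be evaluated exactly, this also excludes the corresponding search algorithms. The proof, in Section~\ref{sec:lb}, further shows that under the same assumption the running time in Theorem~\ref{thm:ub} cannot be improved to $f(r,\eta)|\mathcal I|^{O(1)}$ for a computable $f$.

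\paragraph{An Algorithm without Relaxation.}
Call an instance \emph{$\tau$-noisy} if $\tau\le P_{i\ell}\le1-\tau$ for all $i$ and $\ell$.

\begin{theorem}\label{thm:exact}
Fix $p$ and $\tau>0$. Given a feasible $\tau$-noisy instance and $\eta\in(0,\frac12]$, one can compute in time $|\mathcal I|^{\poly(\log\log n,\,1/\eta)}$ a ranking $R$ with $\risk(R,Q)\le\delta+\eta$ and the utility guarantees of Theorem~\ref{thm:ub}.
\end{theorem}

\noindent This applies to the instances of Theorem~\ref{thm:lb}. It explains why that theorem uses a parameterized assumption: NP-hardness would give algorithms with running time $N^{\poly(\log\log N)}$ for all of NP.

The lower bound uses irregular quotas. For regular quotas, $r\lambda_k$ is an arbitrarily small fraction of a tolerance that is needed in any case.

\begin{corollary}\label{cor:ptas}
Fix $p$, $\tau>0$, and $\eta\in(0,\frac12]$. Consider $\tau$-noisy instances in which the groups partition the items, $\delta\le\frac12$, and $U_{k\ell}=\lceil\alpha_\ell k\rceil$ for proportions $\alpha_\ell\ge\tau$ that sum to $1$. Suppose that $\eps_k\sqrt k$ is nondecreasing and that some ranking satisfies the $(\eps,\delta)$-constraint. Then one can compute in polynomial time a ranking that satisfies the $((1+\eta)\eps,\delta+\eta)$-constraint and has the utility guarantees of Theorem~\ref{thm:ub}.
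\end{corollary}

\noindent Theorem~\ref{thm:exact} is proved in Section~\ref{sec:exact}, and Corollary~\ref{cor:ptas} in Section~\ref{sec:ptas}.

\section{Proofs of Main Theoretical Results}

Let $\tail(x)$ be the probability that a standard Gaussian exceeds $x$. For $x\ge1$ we have $\Omega(e^{-x^2/2}/x)\le\tail(x)\le e^{-x^2/2}$. We also use the following standard inequalities \cite{Hoeffding63,Petrov95}.

\begin{fact}\label{fact:prob}
Let $Y_j$ be the sum of the first $j$ of $t$ independent centered random variables, and let $\sigma^2=\operatorname{Var}Y_t$.
\begin{enumerate}
\item (Hoeffding.) If each variable lies in an interval of length $1$, then $\Pr[\max_j|Y_j|>u]\le2e^{-2u^2/t}$.
\item (Bernstein.) If each variable lies in $[-2,2]$, then $\Pr[|Y_t|>u]\le2e^{-u^2/(2\sigma^2+4u/3)}$.
\item (Berry--Esseen.) If each variable lies in $[-1,1]$, then $|\Pr[Y_t>x\sigma]-\tail(x)|\le1/\sigma$ for all $x$.
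\end{enumerate}
\end{fact}

\subsection{Proof of Theorem~\ref{thm:ub}}\label{sec:ub}

The algorithm enumerates signatures, solves a linear program for each, and rounds the solution. We use the following lemma, proved in Section~\ref{sec:round}.

\begin{lemma}\label{lem:round}
Given a rational fractional ranking $X$, rational functions $f_1,\dots,f_d\colon[m]\to[0,1]$, and $\eta\in(0,\frac12]$, one can compute in polynomial time a ranking $R$ such that, for all $c\in[d]$ and $k\in[n]$,
\[
\Big|\sum_i\sum_{j\le k}f_c(i)(R_{ij}-X_{ij})\Big|\le E_k:=\frac{C_0\,d\log_2^4(4k)}{\eta},
\]
where $C_0$ is an absolute constant. Moreover, $\ip{R,W}\ge(1-\eta)\ip{X,W}$. If $W$ is Monge, then $\ip{R,W}\ge\ip{X,W}$.
\end{lemma}

If $\delta+\eta\ge1$, we output an unconstrained optimal ranking. Assume from now on that $\delta+\eta<1$.

\paragraph{Notation.}
Let $H=\lceil4\cdot10^6p/(r^4\eta)\rceil$ and $\beta=1/H$. The \emph{type} of an item is obtained by rounding each of its $2^p$ probabilities down to a multiple of $2^{-p}\beta$. Items of the same type have distributions within total variation distance $\beta$. The number of types is $T\le(2^pH+1)^{2^p}$.

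Take $d=p+T$ in Lemma~\ref{lem:round}. Choose an integer $K\ge H^4$ such that
\begin{equation}\label{eq:K}
E_{2a}\le\min\{r\lambda_a/5,\ \beta^2a/T\}\qquad\text{for all }a\ge K .
\end{equation}
Since $E_{2a}$ grows polylogarithmically in $a$, we can take $K=\poly(1/r,1/\eta)$. Note that $K\ge r^{-2}$. If $n\le K$, we solve the problem by exhaustive search.

Otherwise, set $a_1=K$ and $a_{b+1}=\min\{n,\lceil(1+\beta)a_b\rceil\}$, stopping at $a_{B+1}=n$. The \emph{blocks} are $I_b=\{a_b+1,\dots,a_{b+1}\}$ for $b\in[B]$. We have $B=O(H\log n)$, $|I_b|\le2\beta a_b$, and $\sum_{b'<b}a_{b'}\le a_b/\beta$. Define
\[
u_b=r\lambda_{a_b}/5\qquad\text{and}\qquad w_b=\beta^2a_b/T .
\]
Since $\lambda_a\le2a^{3/4}$ for $a\ge16$ and $a_b\ge H^4$, we have $u_b\le\beta a_b$.

\paragraph{The Algorithm.}
A \emph{signature} consists of a list of $K$ distinct items, an integer $0\le n_{bc}\le2TH$ for each block $b$ and type $c$, and an integer $-H\le h_{b\ell}\le H$ for each block $b$ and group $\ell$. For each signature, do the following.
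\begin{enumerate}
\item Maximize $\ip{X,W}$ over the fractional rankings that begin with the listed items and satisfy
\begin{align}
n_{bc}w_b\le\sum_{i\text{ of type }c}\ \sum_{j\in I_b}X_{ij}&\le(n_{bc}+1)w_b&&\text{for all }b,c,\label{eq:types}\\
\mu_{k\ell}(X)&\le Q_{k\ell}-h_{b\ell}u_b&&\text{for all }b,\ell,\text{ and }k\in I_b.\label{eq:slack}
\end{align}
Skip the signature if this linear program is infeasible.
\item Keep the first $K$ positions. Apply Lemma~\ref{lem:round} to the remaining items and positions, using the $p$ functions $i\mapsto P_{i\ell}$ and the $T$ indicators of types. (A submatrix of a Monge matrix is Monge.)
\item Retain the resulting ranking $R$ if $\risk(R,Q^r)\le\delta+\eta$.
\end{enumerate}
The output is a retained ranking of maximum utility.

There are at most $m^K(3TH)^{(T+p)B}=m^{\poly(1/r,1/\eta)}$ signatures, which gives the running time. By Lemma~\ref{lem:round}, the theorem follows by applying the next proposition to an optimal ranking.

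\begin{proposition}
Suppose that $\risk(R^\star,Q)\le\delta$. There is a signature such that $R^\star$ is feasible for its linear program and the ranking produced in Step~2 is retained.
\end{proposition}

\begin{proof}
We begin with the estimate used in the union bounds. Let $A=r^2/(250\beta)\ge4$ and
\[
\pi_b=2\exp\big(-u_b^2/(10\beta a_b)\big)\le2\exp(-AL_{a_b}).
\]
At most $H$ of the $a_b$ lie in any interval $[2^t,2^{t+1})$. For these, $L_{a_b}\ge\log_2(t+2)\ge1$, and so $\pi_b\le2e^{-A/2}(t+2)^{-2}$. Using $e^{-A/2}\le8/A^2$, we get
\begin{equation}\label{eq:union}
4p\sum_b\pi_b\le8pHe^{-A/2}\le\frac{4\cdot10^6\,p\beta}{r^4}\le\eta .
\end{equation}

\emph{The signature.} Let $Y^\star_{k\ell}=S_{k\ell}(R^\star)-\mu_{k\ell}(R^\star)$ and
\[
s_{b\ell}=\min_{k\in I_b}\big(Q_{k\ell}-\mu_{k\ell}(R^\star)\big).
\]
By Hoeffding's inequality, for each $b$ and $\ell$ the event
\begin{equation}\label{eq:ev1}
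\max_{k\in I_b}|Y^\star_{k\ell}|\le Hu_b
\end{equation}
fails with probability at most $\pi_b$. Since $\delta+\eta<1$, there is an outcome in which $R^\star$ meets $Q$ and all these events hold. Hence $s_{b\ell}\ge-Hu_b$.

Take the first $K$ items of $R^\star$ and set $h_{b\ell}=\min\{H,\lfloor s_{b\ell}/u_b\rfloor\}$. Let $n_{bc}$ be the number of type-$c$ items that $R^\star$ places in $I_b$, divided by $w_b$ and rounded down. This is a signature, and $R^\star$ is feasible for its program.

Let $R$ be the ranking obtained from this signature. By \eqref{eq:K}, \eqref{eq:slack}, and Lemma~\ref{lem:round},
\begin{equation}\label{eq:mean}
\mu_{k\ell}(R)\le Q_{k\ell}-(h_{b\ell}-1)u_b\qquad\text{for }k\in I_b .
\end{equation}
Similarly, by \eqref{eq:types}, the numbers of type-$c$ items that $R$ and $R^\star$ place in $I_b$ differ by at most $3w_b$.

\emph{The coupling.} We evaluate $R$ and $R^\star$ on two coupled copies of the membership vectors. The first $K$ items have the same vectors in both copies. In each block $I_b$, pair the items of $R$ with the items of $R^\star$ so that all but $3Tw_b=3\beta^2a_b$ pairs consist of items of the same type. Couple the two vectors of each pair maximally, and independently of the other pairs. Each ranking then sees the correct distribution.

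Let $Y_{k\ell}=S_{k\ell}(R)-\mu_{k\ell}(R)$. The difference $Y_{a_b\ell}-Y^\star_{a_b\ell}$ is a sum of independent centered variables in $[-2,2]$, one for each pair in the earlier blocks. Its variance is at most
\[
\beta a_b+3\beta^2\sum_{b'<b}a_{b'}\le4\beta a_b .
\]
By Bernstein's and Hoeffding's inequalities, each of the events
\begin{equation}\label{eq:ev2}
|Y_{a_b\ell}-Y^\star_{a_b\ell}|\le u_b,\qquad
\max_{k\in I_b}|Y_{k\ell}-Y_{a_b\ell}|\le u_b,\qquad
\max_{k\in I_b}|Y^\star_{k\ell}-Y^\star_{a_b\ell}|\le u_b
\end{equation}
fails with probability at most $\pi_b$. By \eqref{eq:union}, with probability at least $1-\delta-\eta$, the ranking $R^\star$ meets $Q$ and all the events in \eqref{eq:ev1} and \eqref{eq:ev2} hold.

Consider such an outcome. The ranking $R$ respects the quotas at positions $k\le K$, since it agrees with $R^\star$ there. Fix $b$ and $\ell$, and let $k^\star\in I_b$ attain the minimum $s_{b\ell}$. Then
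\[
Y^\star_{k^\star\ell}\le\min\{s_{b\ell},Hu_b\}\le(h_{b\ell}+1)u_b .
\]
By \eqref{eq:ev2}, $Y_{k\ell}\le(h_{b\ell}+4)u_b$ for every $k\in I_b$. Adding \eqref{eq:mean} gives $S_{k\ell}(R)\le Q_{k\ell}+5u_b\le Q^r_{k\ell}$. Thus $R$ meets $Q^r$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:round}}\label{sec:round}

We first give each item a tentative position in $[n]\cup\{\infty\}$, allowing collisions, and then repair the result. Let $f_0\equiv1$.

\paragraph{Step 1: Test Functions.}
For $e\ge0$, \emph{epoch} $e$ is the set of positions in $[2^e,2^{e+1})$. Each of its positions lies in $e+1$ of its dyadic subintervals.

For each epoch, scan the items in order and cut them into consecutive \emph{buckets}, closing a bucket as soon as its total $X$-mass in the epoch reaches $1$. Every bucket has mass less than $2$, and there are at most $2^{e+1}$ buckets. Each bucket lies in $e+2$ dyadic intervals of bucket indices.

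The \emph{tests} of epoch $e$ are the functions
\[
(i,j)\mapsto f_c(i)\,\mathbf 1[j\in I]\qquad\text{and}\qquad(i,j)\mapsto\mathbf 1[i\in J]\,\mathbf 1[j\in I],
\]
where $0\le c\le d$, $I$ is a dyadic subinterval of the epoch, and $J$ is the union of a dyadic interval of its buckets. A pair $(i,j)$ with $j$ in epoch $e$ lies in the support of at most $t_e=(e+1)(d+e+3)$ tests.

\paragraph{Step 2: Repeated Halving.}
At level $s$ we maintain a bipartite multigraph between the items and $[n]\cup\{\infty\}$, stored with multiplicities. Each edge is either \emph{firm} or \emph{loose}. The invariant is that every item has degree $2^s$ and every position has at most $2^s$ firm edges. Edges at $\infty$ are loose. The value of a test is $2^{-s}$ times its sum over all edges. The \emph{firm utility} is $2^{-s}$ times the sum of $W$ over the firm edges.

Choose $s_0$, polynomial in the input length, so that $2^{-s_0}$ is at most $1/(mn)$ and at most $\eta/2$ times the least positive entry of $X$. Start at level $s_0$ with $\lfloor2^{s_0}X_{ij}\rfloor$ firm copies of each $(i,j)$, and complete the item degrees with edges to $\infty$. Every test is within $1$ of its value on $X$, and the firm utility is at least $(1-\eta/2)\ip{X,W}$.

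To pass from level $s\ge1$ to level $s-1$, first pair off edges with the same endpoints and status, and keep one edge from each pair. This leaves $O(mn)$ edges to be handled, an even number at each item. Link these in pairs at each item. Also link the firm ones in pairs at each position, leaving at most one unlinked there. Each edge has one item link and at most one position link. Hence the links arrange the edges into paths and even cycles.

Let $\rho_s=\lceil4s^2/\eta\rceil$. Along each path or cycle, divide the position links into consecutive runs of length $\rho_s$ and one shorter remainder. In each full run, delete the link whose two edges have the least total utility, and make both edges loose. This loses at most a $1/\rho_s$ fraction of the firm utility. Each resulting component, which we call a \emph{piece}, has at most $6\rho_s$ edges.

A piece has two alternating sides, and every link in it joins the two sides. Keeping either side of each piece therefore preserves the invariant. Indeed, item degrees are halved, and a position with $q\le2^s$ firm edges keeps at most $\lceil q/2\rceil\le2^{s-1}$ of them.

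We choose the sides by the Beck--Fiala argument. Give each piece a variable $\chi\in[0,1]$, initially $\frac12$, and count its two sides with weights $\chi$ and $1-\chi$. With the normalization $2^{-(s-1)}$, this initial choice preserves all test values and the firm utility. A piece is \emph{undecided} if $0<\chi<1$. A test of epoch $e$ is \emph{guarded} if its support contains more than $6\rho_st_e$ edges of undecided pieces.

As long as an undecided piece exists, there are fewer guarded tests than undecided pieces. To see this, let each epoch-$e$ edge of an undecided piece send $1/(6\rho_st_e)$ to every test whose support contains it. A piece sends at most $1$ in total, and a guarded test receives more than $1$.

Hold the decided variables and the values of the guarded tests fixed, and move to a vertex of the resulting polytope that maximizes the firm utility. At least one more piece becomes decided. Repeat until all pieces are decided. The firm utility never decreases. A test changes only after it ceases to be guarded, so its total change at this level is at most $12\rho_st_e2^{-s}$.

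At level $0$, each item $i$ has a single edge, whose other endpoint we call $t(i)$. The firm edges form a matching. Since $\sum_s1/\rho_s\le\eta/2$, its utility is at least $(1-\eta)\ip{X,W}$. Each test of epoch $e$ has total error at most
\[
1+\sum_{s\ge1}12\rho_st_e2^{-s}=O(t_e/\eta).
\]

Let $A_k=\{i:t(i)\le k\}$ and $X_k(q)=\sum_{i\le q}\sum_{j\le k}X_{ij}$. The prefix $[k]$ splits into $O(\log 4k)$ dyadic subintervals of epochs. In each of these epochs, the buckets contained in $[q]$ split into $O(\log4k)$ dyadic intervals, and they omit less than $2$ of the mass of $[q]$. It follows that, for a nondecreasing integer sequence $D_k=O(d\log^4(4k)/\eta)$,
\begin{equation}\label{eq:tentative}
\Big|\sum_{i\in A_k}f_c(i)-\sum_i\sum_{j\le k}f_c(i)X_{ij}\Big|\le D_k
\qquad\text{and}\qquad
|A_k\cap[q]|\ge X_k(q)-D_k
\end{equation}
for all $c$, $k$, and $q$. The case $c=0$ gives $\big||A_k|-k\big|\le D_k$.

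\paragraph{Step 3: Repair.}
It suffices to construct a ranking of the required utility whose top-$k$ set $C_k$ satisfies $|C_k\triangle A_k|\le3D_k$ for all $k$.

\emph{Arbitrary utilities.} Put each item that has a firm edge at position $t(i)$. Sort the other items by $t(i)$, and use them in this order to fill the free positions from the top. The sets $C_k$ and $A_k$ contain the same items with firm edges. Their other members are initial segments of the same sorted list. Hence $|C_k\triangle A_k|=\big||A_k|-k\big|\le D_k$. The utility is at least the firm utility.

\emph{Monge utilities.} Let $A_k^+$ consist of $A_k$ and the $D_k$ items of least index outside it, or of all items if fewer remain. These sets are nested because $A_k$ and $D_k$ are nondecreasing. By \eqref{eq:tentative},
\begin{equation}\label{eq:plus}
|A_k^+\cap[q]|\ge\min\{q,\ |A_k\cap[q]|+D_k\}\ge X_k(q).
\end{equation}
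In particular, $k\le|A_k^+|\le k+2D_k$. For $k=1,\dots,n$, place at position $k$ the unused item of least index in $A_k^+$. Then $C_k\subseteq A_k^+$, and so $|C_k\triangle A_k|\le3D_k$.

We claim that $|C_k\cap[q]|\ge X_k(q)$ for all $k$ and $q$. This is clear if $C_k\subseteq[q]$. Otherwise, let $j\le k$ be the last position that receives an item outside $[q]$. All of $A_j^+\cap[q]$ was placed before position $j$. Hence \eqref{eq:plus} gives
\[
|C_k\cap[q]|\ge X_j(q)+(k-j)\ge X_k(q).
\]
Finally, let $g_{qk}=W_{qk}-W_{q+1,k}$ and $g_{q,n+1}=0$. Summation by parts shows that every fractional ranking satisfies
\[
\ip{X,W}=\sum_{j}W_{mj}+\sum_{q<m}\sum_{k\le n}(g_{qk}-g_{q,k+1})X_k(q).
\]
The coefficients are nonnegative, so the claim implies $\ip{R,W}\ge\ip{X,W}$.\qed

\subsection{Proof of Theorem~\ref{thm:lb}}\label{sec:lb}

Let $G$ be a graph on $[N]$, let $\kappa\ge2$, and set $\omega=10^{-9}\kappa^{-3}$. In this section, asymptotic notation refers to $N\to\infty$, and implicit constants may depend computably on $\kappa$. We assume that $N$ exceeds a computable function of $\kappa$, since smaller instances can be solved by exhaustive search.

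We construct a ranking instance in time $N^{O(1)}$, with an absolute constant in the exponent. All its quotas at positions $k<N$ will be vacuous. It satisfies the following two propositions.

\begin{proposition}[\textbf{Completeness}]\label{prop:yes}
If $G$ has a dominating set of size at most $\kappa$, then some ranking $R$ has $\risk(R,Q)\le0.01$.
\end{proposition}

\begin{proposition}[\textbf{Soundness}]\label{prop:no}
If $G$ has no such set, then every ranking $R$ has $\risk(R,Q+\omega\lambda)>0.99$.
\end{proposition}

\noindent For large $N$ we have $g(k)\le\omega\lambda_k$ whenever $k\ge N$. A polynomial-time distinguisher would therefore put Dominating Set in FPT, which proves the theorem. So would an algorithm as in Theorem~\ref{thm:ub} with running time $f(r,\eta)|\mathcal I|^{O(1)}$, run with $r=\omega$.

The construction has three steps. The first expresses Dominating Set as a linear system in which $O(\log N)$ designated variables must be Boolean. The second rewrites the system as a network. The third enforces the network equations through the means of the group counts, and enforces the Boolean condition through their variances.

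\paragraph{Step 1: A Linear System.}
Let $h=\lceil8\ln N\rceil$. Choose $c_1,\dots,c_N\in\{-1,1\}^h$ with pairwise inner products at most $h/2$. A greedy search succeeds, because each chosen vector excludes at most an $e^{-h/8}\le1/N$ fraction of the cube. Let $\Gamma(u)$ be the closed neighborhood of $u$. Consider the following system in the variables $x_{jv},s_u\in[0,1]$ and $y_{jt}\in[-1,1]$:
\begin{equation}\label{eq:system}
\sum_vx_{jv}=1,\qquad
\sum_j\sum_{v\in\Gamma(u)}x_{jv}-\kappa s_u=1,\qquad
\sum_vc_{vt}x_{jv}-y_{jt}=0 .
\end{equation}
Here $j\in[\kappa]$, $u,v\in[N]$, and $t\in[h]$. We also index the $y$-variables as $y_1,\dots,y_B$, where $B=\kappa h$.

A dominating set $\{v_1,\dots,v_\kappa\}$, with repetitions allowed, gives a solution with $x_{jv}=\mathbf 1[v=v_j]$. In this solution each $\kappa s_u$ is an integer and each $y_b$ is $\pm1$.

\begin{lemma}\label{lem:far}
Suppose that $G$ has no dominating set of size at most $\kappa$. If variables in the stated ranges satisfy every equation of \eqref{eq:system} to within $1/N$, then at least $h/(10\kappa)$ indices $b$ have $1-y_b^2\ge1/(10\kappa)$.
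\end{lemma}

\begin{proof}
Suppose that every $j$ has a vertex $v_j$ with $x_{jv_j}\ge1-1/(2\kappa)$. Some vertex $u$ is not dominated by these vertices. The left side of its equation is at most $\frac12+\kappa/N<1-1/N$, a contradiction. Hence some $j$ has $\max_vx_{jv}<1-1/(2\kappa)$. For this $j$,
\[
\frac1h\sum_ty_{jt}^2\le\frac12\Big(\sum_vx_{jv}\Big)^2+\frac12\sum_vx_{jv}^2+o(1)\le1-\frac1{4\kappa}+o(1).
\]
The numbers $1-y_{jt}^2$ lie in $[0,1]$ and have average at least $1/(5\kappa)$. The claim follows.
\end{proof}

\paragraph{Step 2: A Network.}
Write each $x$- and $s$-variable as $(1+\xi)/2$ with $\xi\in[-1,1]$, and append the negation of every equation. There are now $q=O(N)$ equations. Let $a_{e\xi}$ be the coefficient of $\xi$ in equation $e$, and let $d_e$ be its right side. The partial sums $A_{e\xi}=\sum_{e'\le e}a_{e'\xi}$ satisfy $A_{0\xi}=A_{q\xi}=0$.

We build a directed graph in which each arc $f$ has a vector $\mathbf g_f\in\mathbb Q^2$ and each node has a demand in $\mathbb Q^2$.
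\begin{itemize}
\item Each equation $e$ is a node with demand $(d_e,0)$. Each pair $(\xi,e)$ is a node with demand $(0,0)$.
\item There is an arc from $(\xi,e)$ to $e$ with vector $(a_{e\xi},0)$. There is an arc from $(\xi,e)$ to $(\xi,e+1)$, with indices taken cyclically, with vector $(-A_{e\xi},1)$. These arcs are \emph{ordinary}.
\item For each $b\in[B]$ there is a \emph{bit arc} with vector $(1,0)$. It goes from the equation in which $y_b$ has coefficient $-1$ to the negation of that equation.
\end{itemize}
Number the arcs $1,\dots,F$ so that bit arc $b$ has number $b$. We have $F=O(N^2)$ and $\|\mathbf g_f\|_\infty\le N^2$. Distinct bit arcs have no common endpoint. For values $\phi_f\in[-1,1]$, the \emph{balance condition} at a node is
\begin{equation}\label{eq:balance}
\sum_{f\text{ entering}}\phi_f\mathbf g_f-\sum_{f\text{ leaving}}\phi_f\mathbf g_f=\text{demand}.
\end{equation}
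A solution of \eqref{eq:system} satisfies these conditions if we give the value $\xi$ to all arcs leaving the nodes $(\xi,e)$ and the value $y_b$ to bit arc $b$. The converse holds approximately.

\begin{lemma}\label{lem:network}
If all balance conditions hold to within $N^{-4}$ in each coordinate, then \eqref{eq:system} can be satisfied to within $1/N$, in the stated ranges, with $y_b=\phi_b$ for all $b$.
\end{lemma}

\begin{proof}
Fix $\xi$. Let $\psi_e$ be the value of the cycle arc leaving $(\xi,e)$, and let $\psi'_e$ be the value of the arc from $(\xi,e)$ to $e$. The second coordinate of \eqref{eq:balance} gives $|\psi_e-\psi_{e-1}|\le N^{-4}$. The first coordinate then gives
\[
a_{e\xi}\psi'_e=a_{e\xi}\psi_e+A_{e-1,\xi}(\psi_e-\psi_{e-1})+O(N^{-4})=a_{e\xi}\psi_1+O(N^{-3}).
\]
Set $\xi=\psi_1$. There are $O(N)$ variables, so the balance condition at node $e$ implies equation $e$ with error $O(N^{-2})$.
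\end{proof}

\paragraph{Step 3: The Ranking Instance.}
Let $M=2\kappa N^{60}$. Set $M_f=M$ for ordinary arcs and $M_b=2\lceil N^3M(1+1/\kappa)^b\rceil$ for bit arcs. Since $(1+1/\kappa)^B\le e^h=O(N^8)$, we have
\[
m=n:=2\sum_fM_f=O(N^{71}).
\]
Let $E=N^{36}$ and $\Lambda=\sqrt{2\ln\ln n}$. Then $\Lambda\sqrt n=o(E)$. Also, $\lambda_k\le\Lambda\sqrt k$ for $M\le k\le n$, because $1/\ln2<2$.

\smallskip\noindent\emph{Positions.}
Each arc $f$ owns two \emph{slots} of $M_f$ consecutive positions, one at its head and one at its tail. The slots at a node are concatenated to form the interval of that node. The intervals of the nodes that are not endpoints of bit arcs come first. They are followed by the head of bit arc $1$, its tail, the head of bit arc $2$, its tail, and so on.

The \emph{checkpoint} $k_b$ is the last position in the interval of the head of bit arc $b$. The first $k_b$ positions consist of both slots of each earlier bit arc, the head slot of arc $b$, and at most $2FM=o(M_b)$ positions of ordinary arcs. Summing a geometric series gives
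\begin{equation}\label{eq:kb}
M_b\le k_b\le3\kappa M_b .
\end{equation}

\smallskip\noindent\emph{Items.}
Each arc $f$ owns $M_f$ items of sign $s=1$ and $M_f$ items of sign $s=-1$. Each such item has a vector $z\in[-\frac12,\frac12]^5$ with
\[
z_1=\frac f{2F}\qquad\text{and}\qquad(z_2,z_3)=\frac{sM}{2N^2M_f}\,\mathbf g_f .
\]
For ordinary arcs, $z_4=z_5=0$. For a bit arc, half of the positive items have $(z_4,z_5)=(\frac12,0)$ and half have $(-\frac12,0)$. Half of its negative items have $(z_4,z_5)=(0,\frac12)$ and half have $(0,-\frac12)$.

The ten groups are $(a,\pm)$ for $a\in[5]$. An item belongs to group $(a,\pm)$ with probability $(1\pm z_a)/10$, subject to one adjustment. For an item of sign $s$ owned by bit arc $b$, we add $s\theta_b$ to both probabilities with $a=4$ and subtract $s\theta_b$ from both with $a=5$. The number $\theta_b=o(1)$ is specified below. The ten probabilities sum to $1$ and lie in $[\frac1{25},\frac15]$.

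Call a ranking \emph{orderly} if every item is in a slot of its own arc. For an orderly ranking, let $\phi_f$ be the average sign in the head slot of $f$. The average sign in the tail slot is then $-\phi_f$. Consequently,
\begin{equation}\label{eq:signal}
\text{the sum of $(z_2,z_3)$ over a node's interval is }\frac M{2N^2}\text{ times the left side of \eqref{eq:balance}.}
\end{equation}

\smallskip\noindent\emph{Nominal means.}
Let $\bar z_{k1}$ be the sum of $z_1$ over the first $k$ positions of any orderly ranking. If $k$ ends the interval of a node, let $(\bar z_{k2},\bar z_{k3})$ be $M/(2N^2)$ times the total demand of the nodes up to and including that one. Let $\bar z_{k4}=\bar z_{k5}=0$. Define
\[
\nu_{k,(a,\pm)}=(k\pm\bar z_{ka})/10 .
\]

\smallskip\noindent\emph{Nominal standard deviations.}
We define $\sigma_{b\ell}(y)$ for $y\in[-1,1]$. For $\ell=(1,\pm)$, it is the standard deviation of $S_{k_b\ell}$ in any orderly ranking. For the other groups,
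\[
\sigma_{b,(2,\pm)}^2=\sigma_{b,(3,\pm)}^2=\frac{9k_b}{100},\qquad
\sigma_{b,(4,\pm)}^2(y)=\frac{71k_b-yM_b}{800},\qquad
\sigma_{b,(5,\pm)}^2(y)=\frac{71k_b+yM_b}{800}.
\]
Let $\Psi_b(y)=\sum_\ell\sigma_{b\ell}(y)$. This is an even function of $y$. The next lemma shows that a fractional bit requires a larger total margin than either Boolean value does.

\begin{lemma}\label{lem:variance}
The following hold uniformly in $b$.
\begin{enumerate}
\item Suppose that a ranking is orderly and that the sums of $z_4$ and of $z_5$ over its first $k_b$ positions are $o(k_b)$. Then $S_{k_b\ell}$ has standard deviation $\sigma_{b\ell}(\phi_b)+o(\sqrt{k_b})$ for every $\ell$.
\item If $1-y^2\ge1/(10\kappa)$, then $\Psi_b(y)\ge\Psi_b(1)+100\omega\sqrt{k_b}$.
\end{enumerate}
\end{lemma}

\begin{proof}
An item contributes $(9\pm8z_a-z_a^2)/100+o(1)$ to the variance for group $(a,\pm)$. For $a=1$ there is nothing to prove. For $a=2,3$, the sum of $|z_a|$ over all items is at most $FM=o(k_b)$. Among the first $k_b$ items, the number of positive items of bit arcs is $(k_b+\phi_bM_b)/2+o(k_b)$. Hence $\sum z_4^2=(k_b+\phi_bM_b)/8+o(k_b)$, and likewise $\sum z_5^2=(k_b-\phi_bM_b)/8+o(k_b)$. This proves the first part.

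For the second part, let $\rho=M_b/(71k_b)$, so that $\rho\ge1/(213\kappa)$ by \eqref{eq:kb}. The power series $\sqrt{1-u}+\sqrt{1+u}=2-u^2/4-\cdots$ has only even powers, and all its nonconstant terms have negative coefficients. Therefore
\[
\Psi_b(y)-\Psi_b(1)\ge2\sqrt{\frac{71k_b}{800}}\cdot\frac{\rho^2(1-y^2)}4\ge10^{-7}\kappa^{-3}\sqrt{k_b}.\qedhere
\]
\end{proof}

\noindent\emph{Quotas.}
Let
\[
\bar\sigma_{b\ell}=\frac{\sigma_{b\ell}(1)+\sigma_{b\ell}(-1)}2
\qquad\text{and}\qquad
\Delta_b=\frac{\sigma_{b,(4,+)}(-1)-\sigma_{b,(4,+)}(1)}2 .
\]
Take $\theta_b$ to be a multiple of $1/n$ within $1/n$ of $\Lambda\Delta_b/M_b$. This is $o(1)$, as promised. For each checkpoint and each of the ten groups, take $Q_{k_b\ell}$ to be an integer within $1$ of
\begin{equation}\label{eq:quota}
\nu_{k_b\ell}+\Lambda\big(\bar\sigma_{b\ell}+\omega\sqrt{k_b}\big).
\end{equation}
At positions $k$ other than checkpoints, set $Q_{k\ell}=\lceil\nu_{k\ell}\rceil+E$ in two cases:
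\begin{itemize}
\item $k$ ends a slot and $\ell=(1,\pm)$;
\item $k$ ends the interval of a node and $\ell=(2,\pm)$ or $\ell=(3,\pm)$.
\end{itemize}
We call the $O(N^2)$ quotas defined so far \emph{active}. All other quotas are vacuous: $Q_{k\ell}=k$. This completes the construction.

\begin{proof}[Proof of Proposition~\ref{prop:yes}]
Take the arc values $\phi_f$ given by a dominating set. Every $M_f(1+\phi_f)/2$ is an integer, so an orderly ranking $R$ realizes these values. By \eqref{eq:signal}, $\mu_{k\ell}(R)=\nu_{k\ell}$ at all active quotas with $a\le3$. By Hoeffding's inequality, each active quota away from the checkpoints fails with probability at most $2e^{-2E^2/n}=e^{-\Omega(N)}$.

Consider checkpoint $k_b$ and let $y=\phi_b\in\{-1,1\}$. The head slot of $b$ contains all the items of one sign, and the items of earlier bit arcs have all been placed. Hence the prefix sums of $z_4$ and $z_5$ vanish, and
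\[
\mu_{k_b,(4,\pm)}(R)=\nu_{k_b,(4,\pm)}+y\theta_bM_b,\qquad
\mu_{k_b,(5,\pm)}(R)=\nu_{k_b,(5,\pm)}-y\theta_bM_b .
\]
We have $\sigma_{b\ell}(y)=\bar\sigma_{b\ell}-y\Delta_b$ for $a=4$, and $\sigma_{b\ell}(y)=\bar\sigma_{b\ell}+y\Delta_b$ for $a=5$. Thus, for all ten groups,
\[
Q_{k_b\ell}-\mu_{k_b\ell}(R)\ge\Lambda\big(\sigma_{b\ell}(y)+\omega\sqrt{k_b}\big)-2 .
\]
The standard deviation of $S_{k_b\ell}(R)$ is $\Omega(\sqrt{k_b})$ and at most $\sqrt{k_b}/2$. By Lemma~\ref{lem:variance}, the margin above is therefore at least $(1+\omega)\Lambda$ standard deviations. By the Berry--Esseen theorem, the quota fails with probability at most
\[
\tail((1+\omega)\Lambda)+O(M^{-1/2})\le(\ln n)^{-1-2\omega}+O(M^{-1/2}).
\]
There are $10B=O(\ln n)$ checkpoint quotas, so the total risk is $o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:no}]
Suppose that $R$ meets $Q+\omega\lambda$ with probability at least $0.01$.

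\emph{The means are nearly nominal.} By Chebyshev's inequality, at every active quota,
\[
\mu_{k\ell}(R)\le Q_{k\ell}+\omega\lambda_k+6\sqrt n\le\nu_{k\ell}+2E .
\]
For $a\le3$, the means of the groups $(a,+)$ and $(a,-)$ sum to $k/5$, as do their nominal means. At a checkpoint the ten means sum to $k$, as do the ten nominal means. Hence $|\mu_{k\ell}(R)-\nu_{k\ell}|\le18E$ at every active quota. The sum of $z_a$ over the first $k$ items equals $5(\mu_{k,(a,+)}(R)-\mu_{k,(a,-)}(R))$. So this sum is $\bar z_{ka}+O(E)$ wherever the quotas of $(a,\pm)$ are active.

\emph{The ranking is nearly orderly.} Let $f(j)$ be the arc that owns position $j$, and let $f'(j)$ be the arc that owns the item placed there. By the estimate for $z_1$, the sum of $f(j)-f'(j)$ over any slot is $O(FE)$. The sequence $f'$ is a rearrangement of $f$, and $f$ is constant on each of the $2F$ slots. Therefore
\[
\sum_j\big(f(j)-f'(j)\big)^2=2\sum_jf(j)\big(f(j)-f'(j)\big)=O(F^3E)=O(N^{42}).
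\]
Thus only $O(N^{42})$ items are misplaced. Permuting these items gives an orderly ranking $R'$. This changes every prefix sum of a coordinate of $z$, and every prefix variance, by $O(N^{42})=o(M)$.

Let $\phi$ be the arc values of $R'$. By \eqref{eq:signal}, they satisfy the balance conditions with error $O(N^{44}/M)\le N^{-4}$. By Lemmas~\ref{lem:network} and~\ref{lem:far}, there are $\Omega(\ln n)$ indices $b$ with $1-\phi_b^2\ge1/(10\kappa)$. Call their checkpoints \emph{bad}.

\emph{Each bad checkpoint has a group with too little margin.} Let $k=k_b$ be bad, and let $\widehat\sigma_\ell$ be the standard deviation of $S_{k\ell}(R)$. Applying Lemma~\ref{lem:variance} to $R'$ gives
\[
\sum_\ell\widehat\sigma_\ell\ge\Psi_b(1)+99\omega\sqrt k .
\]
On the other hand, $\sum_\ell\bar\sigma_{b\ell}=\Psi_b(1)$ and $\sum_\ell\mu_{k\ell}(R)=\sum_\ell\nu_{k\ell}$. So \eqref{eq:quota} gives
\[
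\sum_\ell\big(Q_{k\ell}+\omega\lambda_k-\mu_{k\ell}(R)\big)\le\Lambda\big(\Psi_b(1)+20\omega\sqrt k\big)+10 .
\]
It follows that some group $\ell$ satisfies
\begin{equation}\label{eq:short}
Q_{k\ell}+\omega\lambda_k-\mu_{k\ell}(R)\le\Lambda\big(\widehat\sigma_\ell-7\omega\sqrt k\big).
\end{equation}

\emph{With high probability, one of these margins is exceeded.} By \eqref{eq:kb}, $k_{b'}/k_b=\Omega((1+1/\kappa)^{b'-b})$. Hence we can select $J=\Omega(\ln n/\ln\ln n)$ bad checkpoints $t_1<\dots<t_J$ with $t_{i+1}\ge t_i\ln n$. Let $t_0=0$. Let $\ell_i$ be a group satisfying \eqref{eq:short} at $t_i$, and let $\varsigma_i\le\sqrt{t_i}/2$ be the standard deviation of its count there.

Write the centered count of $\ell_i$ at $t_i$ as $V_i+Y_i$, where $V_i$ comes from the first $t_{i-1}$ positions and $Y_i$ comes from the rest. By Hoeffding's inequality,
\[
\Pr\big[V_i<-\omega\Lambda\sqrt{t_i}\big]\le2\exp(-2\omega^2\Lambda^2\ln n)\le1/n .
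\]
The variables $Y_i$ depend on disjoint sets of items, so they are independent. The standard deviation of $Y_i$ is $(1-o(1))\varsigma_i$. By the Berry--Esseen theorem,
\[
\Pr\big[Y_i>\Lambda(\varsigma_i-6\omega\sqrt{t_i})\big]\ge\tail((1-\omega)\Lambda)-O(M^{-1/2})\ge(\ln n)^{-1+\omega}.
\]
Since $J(\ln n)^{-1+\omega}\to\infty$, with probability $1-o(1)$ one of these events occurs and every $V_i$ is at least $-\omega\Lambda\sqrt{t_i}$. By \eqref{eq:short}, $R$ then violates a relaxed quota. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

We show that a very small change in the quotas hardly changes the risk of any ranking. This is an anti-concentration inequality for a maximum, in the spirit of the Gaussian bounds of \cite{CCK15}. The prefix structure allows a direct proof.

\begin{lemma}\label{lem:anti}
Fix a ranking and a group in a $\tau$-noisy instance, and write $S_k$ and $Q_k$ for its counts and quotas. Let $K\ge2$ be a power of two, let $z\ge1$, and let $0<\rho\le1/z$. The probability that $S_k>Q_k$ for some $k>K$, while $S_k\le Q_k+\rho\sqrt k$ for all $k>K$, is at most
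\[
O_\tau\big(\rho z+K^{-1/2}\big)+e^{-z^2/2}\log_2n .
\]
\end{lemma}

\begin{proof}
For integers $t$ with $K\le2^t<n$, let $D_t$ be the maximum of $S_k-Q_k$ over $2^t<k\le\min\{n,2^{t+1}\}$. Let $\mathcal A_t$ be the event that $D_s\le0$ for all such indices $s\le t-2$. If the event in the lemma occurs, then the least $t$ with $D_t>0$ satisfies both $\mathcal A_t$ and $0<D_t\le\rho2^{(t+1)/2}$.

Fix $t$, and condition on the memberships at all positions outside $(2^{t-1},2^t]$. This determines $\mathcal A_t$. It also makes $D_t$ equal to a constant plus the count in $(2^{t-1},2^t]$, whose standard deviation is $\Omega_\tau(2^{t/2})$.

The standard Gaussian density at any $x\le z$ is at most $2z\tail(x)$. Therefore, for every real $x$ and every $v>0$,
\[
\tail(x)-\tail(x+v)\le2zv\,\tail(x)+e^{-z^2/2}.
\]
Apply this with $v=O_\tau(\rho)$, use the Berry--Esseen theorem on both sides, and remove the conditioning. We obtain
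\[
\Pr\big[\mathcal A_t,\ 0<D_t\le\rho2^{(t+1)/2}\big]\le O_\tau(\rho z)\Pr[\mathcal A_t,\ D_t>0]+e^{-z^2/2}+O_\tau(2^{-t/2}).
\]
In any outcome, at most two indices $t$ satisfy both $\mathcal A_t$ and $D_t>0$. Summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $r$ be the largest power of $\frac12$ that is at most $c\eta^2/L_n$, for a small constant $c=c(p,\tau)>0$. Run the algorithm of Theorem~\ref{thm:ub} with $r$ and $\eta/2$. The running time and the utility are as claimed, and the output $R$ has $\risk(R,Q^r)\le\delta+\eta/2$.

Set $K=r^{-2}$, $\rho=2r\sqrt{L_n}$, and $z=\sqrt{2\ln(4p\log_2(2n)/\eta)}=O_p(\sqrt{L_n/\eta})$. We have $r\lambda_k\le\rho\sqrt k$ for $k\le n$. So if $R$ meets $Q^r$ but not $Q$, then the event of Lemma~\ref{lem:anti} occurs for some group. Since $\rho z+K^{-1/2}=O_p(c\eta)$, this has probability at most $O_{p,\tau}(c\eta)+\eta/4$. For small $c$ this is at most $\eta/2$.
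\end{proof}

\section{Proofs of Additional Theoretical Results}

\subsection{Proof of Corollary~\ref{cor:ptas}}\label{sec:ptas}

Constants in this proof depend on $p$ and $\tau$. We first show that feasibility forces $U_{k\ell}\eps_k\ge c\lambda_k$ for all $\ell$ and all $k_0\le k\le n$, where $c>0$ and $k_0$ are constants.

Fix $k$, let $a=\eps_k\sqrt k$, and take a ranking that satisfies the $(\eps,\delta)$-constraint. For $j\le k$ we have $\eps_j\le a/\sqrt j$. Hence, whenever the ranking meets its quotas, $S_{j\ell}\le\alpha_\ell j+(1+a)\sqrt j$ for every $\ell$. Since the counts sum to $j$, this implies
\[
|S_{j1}-\alpha_1j|\le p(1+a)\sqrt j\qquad\text{for all }j\le k .
\]
Thus, for each $t$ with $\sqrt k\le2^t\le k$, the increment $S_{2^t,1}-S_{2^{t-1},1}$ must lie in a fixed interval of length $O((1+a)2^{t/2})$. These $\Omega(\ln k)$ increments are independent and have standard deviations $\Omega(2^{t/2})$. By the Berry--Esseen theorem, each misses its interval with probability at least $\tail(C(1+a))-O(k^{-1/4})$ for a constant $C$.

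If $C(1+a)\le\sqrt{\ln\ln k}$ and $k$ is large, this probability is at least $(\ln k)^{-2/3}$. The ranking then meets its quotas with probability at most $\exp(-\Omega((\ln k)^{1/3}))<\frac12$, contradicting $\delta\le\frac12$. Therefore $a=\Omega(\sqrt{L_k})$ for large $k$, and $U_{k\ell}\eps_k\ge\tau a\sqrt k\ge c\lambda_k$.

Now apply Theorem~\ref{thm:ub} with a rational constant $r\le\min\{\frac12,c\eta,k_0^{-1/2}\}$. The quotas are unchanged for $k\le k_0$. For larger $k$ they increase by at most $r\lambda_k\le\eta U_{k\ell}\eps_k$. Hence $Q^r_{k\ell}\le U_{k\ell}(1+(1+\eta)\eps_k)$ for all $k$ and $\ell$, as required.\qed

\section{Limitations and Conclusion}

For a bounded number of groups, we have located the relaxation at which fair ranking with noisy attributes becomes tractable. Every positive multiple of $\sqrt{k\log\log k}$ is attainable in polynomial time, and nothing of smaller order is attainable unless $\mathrm{FPT}=\mathrm W[2]$. The scale that governs the fluctuations of the group counts thus also governs the cost of optimizing over them.

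The results concern asymptotic complexity. The exponents of our algorithms are large and grow quickly with $p$, and we do not propose the algorithms for practical use. The lower bound uses ten groups and irregular quotas, so it does not decide whether two groups admit a polynomial-time scheme without relaxation. As in \cite{MV22}, the membership distributions are assumed to be known and independent across items, and the guarantees need not survive miscalibrated or correlated errors.

\end{document}
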